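# FedISLA: Minimax-Optimal System-Heterogeneous FL via Inverse-Square-Law Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A typical federated system has a few clients that can hold a large model and many that cannot. Existing analyses bound the error of particular submodel methods, but do not say what such a system can achieve. We answer this question for smooth losses when capacities are assigned independently of the data. Rank the clients from richest to poorest. Given enough rounds, the optimal error charges the model reduction noise of the $n$th client with weight $1/(n(n+1))$. We prove matching upper and lower bounds of this form, up to constant factors in the error and the capacities. They cover gradient estimation on every compact set of models, and well-conditioned strongly convex training on every convex one. The lower bounds allow arbitrary local computation and adaptive interaction. The upper bounds are attained by FedISLA, a multilevel aggregation rule for nested submodels. As applications, the layer-wise extraction ratios of FedLASE are optimal up to a logarithmic factor, and a suitably unequal system is quadratically better than every homogeneous system with the same total capacity.

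## 1 Introduction

Federated learning (FL) trains one model on data that remain with many clients [2]. These clients differ widely in memory and bandwidth, and often most of them cannot even receive the global model. Proposed remedies include distillation [6], low-rank models [7], and the extraction of submodels that fit each device [3, 4, 5].

FedLASE [1] focuses on systems in which resource-rich clients are scarce. It asks how the resource levels, and the number of clients at each level, affect convergence. Its bound contains a residual term proportional to $\sum_n\|\theta-\theta^n\|^2$, where $\theta^n$ is the submodel of client $n$. Similar terms appear in [5, 8, 10, 11], and a residual is known to be unavoidable for independent subnetwork training [9]. All these results concern specific algorithms. They do not tell us how many rich clients are needed, or whether some other use of a small client would do better.

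We determine the answer over all protocols. Number the clients from richest to poorest. When the number of rounds is not the bottleneck, the optimal squared error is governed by

$$\inf_{\text{extraction}}\ \sup_{\theta}\ \sum_{n=1}^N\frac{\|\theta-\theta^n\|^2}{n(n+1)}+\frac{R^2}{N+1},\tag{1}$$

where $R$ is the scale of the problem. The last term is the error of $N$ unconstrained clients. The sum is the price of system heterogeneity.

Our contributions are the following.

- We prove this inverse-square law, and its version for any number of rounds, for gradient estimation and strongly convex training (Theorems 1 and 2). The main work is the lower bound. It hides independent perturbations at all scales of an ultrametric subset of the model set.
- We give an aggregation rule that attains the law, together with a nonconvex guarantee (Theorem 3).
- We evaluate the law for models with bounded layer-wise mean magnitudes (Theorem 4). This gives a minimax answer to the question, raised in [1, Appendix E], of whether the FedLASE extraction rule is optimal.

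Section 2 sets up the problem and Section 3 describes FedISLA. Section 4 states the main theorems, Section 5 applies them, and Section 6 concludes. Related work and proofs are in the appendices.

## 2 Preliminaries

Client $n$ holds a local objective $f_n:\mathbb R^d\to\mathbb R$. The functions $f_1,\dots,f_N$ are drawn independently from an unknown population $P$, and the global objective is $F=\mathbb E f_n$. Different clients may therefore have very different data, but the data of a client are unrelated to its hardware.

Models belong to a known nonempty compact set $\Theta\subset\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean, $\mathbb B(x,r)$ is a closed ball, and $c,C>0$ denote universal constants.

**Assumption 1: (Smoothness and Scale)** We have $\Theta\subset\mathbb B(0,R)$. Almost surely, $\nabla f_n$ is $L$-Lipschitz and $\|\nabla f_n(0)\|\le LR$.

We measure capacity in bits, so that different kinds of small models can be compared.

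**Definition 1: (Heterogeneous System)** A system consists of a number $T$ of contacts per client and integer capacities $\mathbf B=(B_1,\dots,B_N)$ with
$$B_1\ge\dots\ge B_N\ge\max\{2,\log_2(NT)\}.$$

A resource level in the sense of [1] is a block of equal capacities.

**Definition 2: (Protocol)** The server contacts each client at most $T$ times, adaptively and in any order. In a contact it sends $B_n$ bits to client $n$ and receives $B_n$ bits. The answer is an arbitrary function of the message, of $f_n$, of the number of the contact, and of public randomness.

Local computation is unlimited. A client that keeps a state between contacts is also covered if state and message together fit in $B_n$ bits, because the server can store the state and send it back.

## 3 FedISLA: Inverse-Square-Law Aggregation

### 3.1 Importance Measurement for Clients

Let $a_n=\min\{1,TB_n/d\}$, which is roughly the fraction of a gradient that client $n$ can upload. Put $Q_0=0$ and $Q_n=a_1+\dots+a_n$, and define

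$$w_n=\frac1{1+Q_{n-1}}-\frac1{1+Q_n}\quad(n\le N),\qquad w_{N+1}=\frac1{1+Q_N}.$$

These weights sum to one. If $T\ge d/B_N$, then $w_n=1/(n(n+1))$ for $n\le N$.

### 3.2 Nested Submodel Extraction

Call codebooks $\mathcal C_1\supset\dots\supset\mathcal C_N\ni0$ in $\mathbb R^d$ *admissible* if $|\mathcal C_n|\le2^{B_n}$. The submodel $\theta^n$ is a point of $\mathcal C_n$ nearest to $\theta$. Write $\rho_n=\|\theta-\theta^n\|$ and $\rho_{N+1}=R$, so that $\rho_1\le\dots\le\rho_{N+1}$. Define

$$\Phi(\theta)=\sum_{n=1}^{N+1}w_n\rho_n^2=\int_0^R\frac{2r\,dr}{1+\sum_{n\le N:\,\rho_n\le r}a_n}.\tag{2}$$

The second form follows by writing $\rho_n^2=\int_0^{\rho_n}2r\,dr$ and telescoping the weights. The complexity of the system is

$$\Gamma^2(\mathbf B)=\inf_{\text{admissible codebooks}}\ \sup_{\theta\in\Theta}\Phi(\theta).$$

It reduces to (1) when $T\ge d/B_N$. FedISLA uses codebooks with $\sup_\theta\Phi(\theta)\le2\Gamma^2(\mathbf B)$.

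### 3.3 Local Computation and Submodel Aggregation

Client $n$ compares its own submodel with those of all poorer clients. It computes

$$v_n=\sum_{j=n+1}^{N+1}w_j\big(\nabla f_n(\theta^n)-\nabla f_n(\theta^j)\big),$$

where a gradient at "$\theta^{N+1}$" means zero. It uploads an unbiased compression $\hat v_n$ of $v_n$, described below. The server estimates $\nabla F(\theta)$ by

$$\hat g=\sum_{n=1}^Na_n\hat v_n.\tag{3}$$

For convex $\Theta$, a training step is $\theta\leftarrow\Pi_\Theta(\theta-\hat g/L)$, where $\Pi_\Theta$ is the Euclidean projection.

### 3.4 Complexity Analysis

**Downstream.** Group together the clients with $B_n\in[2^j,2^{j+1})$, and let each group use the submodel of its richest member. This can only decrease $\Phi$. Client $n$ receives one submodel for its own group and one for each poorer group, which takes at most $4B_n$ bits.

**Upstream.** We use a standard one-bit quantizer. The client sends the smallest $V_n\in\{3LR\,2^{-i}:0\le i<2^{B_n}\}$ with $V_n\ge\|v_n\|$. For each of $TB_n$ fresh public vectors $G\sim\mathcal N(0,I_d)$, it also sends a random sign $\sigma$ with mean $(\|v_n\|/V_n)\operatorname{sign}\langle G,v_n\rangle$. The server lets $\hat v_n$ be the average of the vectors $\sqrt{\pi/2}\,V_n\sigma G$. This takes at most $2B_n$ bits per contact.

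FedISLA therefore runs with capacities $4\mathbf B$.

## 4 Theoretical Analysis

We begin with the basic step of federated training. The server holds $\theta\in\Theta$ and wants the gradient of the full model. Let

$$\mathcal E(\mathbf B)=\inf_{\text{protocols}}\ \sup_{P,\ \theta\in\Theta}\mathbb E\|\hat g-\nabla F(\theta)\|^2,$$

where $P$ ranges over the populations that satisfy Assumption 1.

**Theorem 1:** For every $\Theta$ and every heterogeneous system,

$$\mathcal E(4\mathbf B)\le CL^2\,\Gamma^2(\mathbf B)\qquad\text{and}\qquad\mathcal E(\mathbf B)\ge cL^2\,\Gamma^2(8\mathbf B).$$

The same quantity governs training, including by methods that never estimate a gradient. Fix $\kappa\ge16$ and $\delta\ge0$. Consider the populations satisfying Assumption 1 for which $F$ is $(L/\kappa)$-strongly convex and its minimizer $\theta^*$ lies within $\delta$ of $\Theta$. Let $\mathcal R_\delta(\mathbf B)$ be the minimax value of $\mathbb E\|\hat\theta-\theta^*\|^2$ over this class.

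**Theorem 2:** Let $\Theta$ be convex.

(a) $\mathcal R_\delta(4\mathbf B)\le C\kappa^4\big(\Gamma^2(\mathbf B)+\delta^2\big)$.

(b) $\mathcal R_\delta(\mathbf B)\ge c\min\{\Gamma^2(8\mathbf B),\delta^2\}$.

(c) If $T\ge d/B_N$, then $\mathcal R_0(\mathbf B)\ge c\min\{\Gamma^2(8\mathbf B),\operatorname{diam}(\Theta)^2\}$.

**Remark 1:** When $\delta=0$, any point of $\Theta$ has error at most $\operatorname{diam}\Theta$. So for bounded $\kappa$, parts (a) and (c) match and identify the error floor of the system. It persists for every $T$ up to $2^{B_N}/N$. For smaller $T$, parts (a) and (b) match when $\Theta$ is only required to contain a model of the target accuracy. The bounds transfer to $\|\nabla F(\hat\theta)\|$, which lies between $L/\kappa$ and $L$ times $\|\hat\theta-\theta^*\|$.

Without convexity of $F$ we have an upper bound. Let $\mathcal G(\theta)=L\big(\theta-\Pi_\Theta(\theta-\nabla F(\theta)/L)\big)$ be the gradient mapping.

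**Theorem 3:** Let $\Theta$ be convex, and let each of $J$ steps be served by fresh clients with capacities $4\mathbf B$. The iterates of FedISLA satisfy

$$\frac1J\sum_{k=0}^{J-1}\mathbb E\|\mathcal G(\theta_k)\|^2\le CL^2\Big(\frac{R^2}J+\Gamma^2(\mathbf B)\Big).$$

**Remark 2:** The overlapping average used in [1] does not obey the law. Let $N_1$ clients hold $\theta$. Let the others share a masked model $\theta^N$ that keeps the first coordinate and has error $\rho>0$. Take $f_n(x)=Lx_1\langle\theta-\theta^N,x\rangle/\rho$ for all $n$. The overlapping average of the gradients is then wrong by $(1-N_1/N)L\rho$ in its first coordinate. In contrast, when all $a_n=1$, the estimator (3) has squared error $O(L^2\rho^2/N_1+L^2R^2/N)$.

## 5 Impact of System Heterogeneity

### 5.1 Layer-Adaptive Extraction Ratios

Let the model have $\Lambda$ layers, of sizes $d_l$, whose mean magnitudes are bounded by $S_l\in(0,1]$:

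$$\Theta=\{\theta:\|\theta\|\le R,\ \|\theta_l\|_1\le d_lS_l\text{ for all }l\},\qquad A=\sum_ld_lS_l.$$

We spend $b=\lceil\log_2(4Nd^2)\rceil$ bits on each retained parameter. Client $n$ can then hold $k_n=\lfloor B_n/b\rfloor$ parameters, and we call it *full* if $k_n\ge d$. A full client receives every parameter. For the other clients we use the FedLASE rule [1, Eq. (1)], with all layers prunable. It keeps the largest entries of each layer, at a ratio proportional to $\log(1+\operatorname{mean}|\theta_l|)$.

**Theorem 4:** Suppose that $B_N\ge\max\{b,\Lambda\}$, and that every client is either full or satisfies $128B_n\le A/\max_lS_l$. Put $B_{N+1}=0$ and

$$E^*=\max_n\frac{\min\{R^2,A^2/B_n\}}{1+Q_{n-1}},$$

where $n$ ranges over $N+1$ and the clients that are not full. Then

$$cE^*\le\Gamma^2(8\mathbf B)\le\Gamma^2(\mathbf B)\le CbE^*.$$

The upper bound is attained by the FedLASE submodels, suitably rounded.

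The hypothesis keeps the small clients away from the regime in which they could hold an entire layer. By Theorems 1 and 2, no other way of using these clients improves on FedLASE extraction combined with (3) by more than a factor $O(\log(Nd))$, for bounded $\kappa$.

### 5.2 The Number of Resource-Rich Clients

Take $T\ge d/B_N$, so that $1+Q_{n-1}=n$. We ignore logarithmic factors in this subsection. By Theorem 4, the system matches the error $R^2/N$ of $N$ full clients exactly when the non-full clients among a sufficiently small top fraction satisfy

$$B_n\gtrsim\frac{A^2}{R^2}\cdot\frac Nn .$$

The threshold is thus Zipf's law. Fix $A$, $R$ and $\Lambda$, and let the model be large enough for Theorem 4 to apply. A Zipf system of total capacity $\mathcal M=\sum_nB_n$ has $N\approx\mathcal M$ clients and squared error about $1/\mathcal M$. A homogeneous system of the same total capacity has

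$$E^*\ge\max\Big\{\frac{R^2}{N+1},\ \min\Big\{R^2,\frac{A^2N}{\mathcal M}\Big\}\Big\}\gtrsim\frac1{\sqrt{\mathcal M}}$$

for every $N$. Unequal capacities are therefore necessary for the best use of a fixed amount of memory.

### 5.3 The Role of Compressibility

The analysis in [1] bounds only the norm of the model, which corresponds to $\Theta=\mathbb B(0,R)$. Theorem 1 and Lemma 3 below, with $j=d$ and $t=R/\sqrt d$, then give

$$\mathcal E(\mathbf B)\ge\frac{cL^2R^2}{1+\#\{n:B_n>d/64\}}.$$

Under a norm bound alone, no number of small clients helps in the worst case. They are valuable only when the models are compressible.

## 6 Conclusion

We have characterized the best accuracy of a heterogeneous federated system by a single quantity, in which the model reduction noise of a client is discounted by the square of its rank. Nested submodels suffice to attain it. For models with bounded layer-wise magnitudes, the FedLASE extraction rule is nearly optimal, and the available improvement lies in the aggregation. The optimal rate of nonconvex training remains open.

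## A Related Work

### A.1 Submodel Training

The analyses in [1, 5, 8, 10, 11] give upper bounds with a masking residual, and [9] computes the bias of one method on quadratics. None of them gives a lower bound over all protocols. Evaluating smaller nested submodels on a larger client was already done in FjORD [4].

### A.2 Multilevel Estimation

The estimator (3) is a shrunken form of the nested control variates of multilevel and multifidelity Monte Carlo [12, 13]. Such estimators were applied to stochastic gradients in [14]. That literature takes the hierarchy of approximations as given. Here we optimize the hierarchy and show that no protocol of any other kind does better.

### A.3 Communication Lower Bounds and Chaining

The bounds of [19, 21, 22] restrict what a client can send, and [21] allows unequal budgets. Our main obstruction is what a client can be told. Hiding information in a large table is familiar from the index problem [23] and from Feldman's construction [24]. Lemma 2 and its combination with the van Trees inequality [20] follow [19].

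The quantity $\Gamma$ is an analogue of Talagrand's majorizing-measure functional [15]. Steps 1 and 2 below adapt Mendel and Naor's derivation of his theorem from ultrametric skeletons [16].

## B Proofs of the Upper Bounds

**Lemma 1:** Let $\theta\in\Theta$, and let $\theta^1,\dots,\theta^N$ be any points with $\rho_1\le\dots\le\rho_N\le R$. Then
$$\mathbb E\|\hat g-\nabla F(\theta)\|^2\le436L^2\Phi(\theta).$$

*Proof.* By Assumption 1, $\|\nabla f_n(\theta^j)-\nabla f_n(\theta)\|$ is at most $L\rho_j$ for $j\le N$ and at most $2L\rho_{N+1}$ for $j=N+1$. Hence

$$\|v_n\|\le3Ly_n,\qquad y_n:=\sum_{j>n}w_j\rho_j\in\Big[\frac R{N+1},R\Big].$$

The number $3Ly_n$ lies within the range of the grid of Section 3.4, so $V_n$ exists and $V_n\le6Ly_n$.

Given $f_n$, each vector $\sqrt{\pi/2}\,V_n\sigma G$ has mean $v_n$ and second moment $\pi dV_n^2/2$. Thus $\hat v_n$ is unbiased, and

$$\mathbb E\|\hat v_n\|^2\le36L^2y_n^2\Big(1+\frac{\pi d}{2TB_n}\Big)\le\frac{108L^2y_n^2}{a_n}.$$

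The coefficient of $\nabla F(\theta^j)$ in $\mathbb E\hat g$ is $a_j/(1+Q_j)-w_jQ_{j-1}=w_j$. Since the weights sum to one, Jensen's inequality bounds the squared bias by $4L^2\Phi(\theta)$.

For the variance, define $\rho(s)=\rho_j$ on $[1+Q_{j-1},1+Q_j)$, with $\rho(s)=R$ for $s\ge1+Q_N$ and $\rho(s)=0$ for $s<1$. Then $y_n=\int_{1+Q_n}^\infty\rho(s)s^{-2}ds$, and

$$\sum_na_ny_n^2\overset{(a)}\le\int_0^\infty\Big(\int_x^\infty\frac{\rho(s)}{s^2}ds\Big)^2dx\overset{(b)}\le4\int_0^\infty\frac{\rho(s)^2}{s^2}ds=4\Phi(\theta).$$

Here (a) holds because the inner integral is nonincreasing in $x$, and (b) is Hardy's inequality. The vectors $\hat v_n$ are independent, so the variance of $\hat g$ is at most $432L^2\Phi(\theta)$. ∎

Lemma 1 and Section 3.4 prove the first inequality of Theorem 1.

**Proof of Theorem 2(a).** Let $P_j$ be the smallest power of two that is at least $2j^2$. Since $\sum_j1/P_j<1$, Kraft's inequality gives prefix-free binary words of lengths $\log_2P_j$. Read as least significant digits, they define disjoint residue classes modulo $P_j$. Let batch $j$ consist of the clients whose rank lies in the $j$th class.

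Let $Q'_m$ be the sum of $a_n$ over the members $n\le m$ of batch $j$. Every client of rank $n\ge P_j$ has a batch member among the ranks $n-P_j+1,\dots,n$, and that member is at least as rich. Therefore $1+Q_m\le P_j(1+Q'_m)$. By the integral form of (2), the functional of the batch is at most $P_j\Phi\le8j^2\Gamma^2(\mathbf B)$. This includes an empty batch, for which $\hat g=0$.

Run $J$ steps from a point of $\Theta$, using the batches in the order $J,\dots,1$. Each batch is independent of the current iterate. An exact gradient step contracts by $1-1/\kappa$, and $\Pi_\Theta$ is nonexpansive. Hence

$$\|\theta_{k+1}-\theta^*\|\le(1-1/\kappa)\|\theta_k-\theta^*\|+\|\hat g-\nabla F(\theta_k)\|/L+\delta.$$

Lemma 1 and Minkowski's inequality give

$$\big(\mathbb E\|\theta_J-\theta^*\|^2\big)^{1/2}\le(1-1/\kappa)^J(2R+\delta)+\sum_{j\ge1}(1-1/\kappa)^{j-1}\big(Cj\,\Gamma(\mathbf B)+\delta\big).$$

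The sum equals $C\kappa^2\Gamma(\mathbf B)+\kappa\delta$, and the first term is smaller for large $J$. ∎

**Proof of Theorem 3.** Put $e=\hat g-\nabla F(\theta_k)$ and $\Delta=\theta_{k+1}-\theta_k$. The projection gives $\langle\hat g,\Delta\rangle\le-L\|\Delta\|^2$. By smoothness and Young's inequality,

$$F(\theta_{k+1})\le F(\theta_k)-\tfrac L4\|\Delta\|^2+\tfrac1L\|e\|^2.$$

Also $\|\mathcal G(\theta_k)\|\le L\|\Delta\|+\|e\|$. Together these give

$$\|\mathcal G(\theta_k)\|^2\le8L\big(F(\theta_k)-F(\theta_{k+1})\big)+10\|e\|^2.$$

Sum over $k$, apply Lemma 1, and note that $F$ varies by at most $4LR^2$ on $\Theta$. ∎

## C Proofs of the Lower Bounds

### C.1 Tools

**Fact 1** ([16], main theorem with $\varepsilon=1/2$). There is a universal $D\ge1$ with the following property. For every finite $X\subset\mathbb R^d$ and every probability measure $\mu$ on $X$, there are a subset $S\subset X$, an ultrametric $\varrho$ on $S$, and a probability measure $\nu$ on $S$ such that

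$$\|x-y\|\le\varrho(x,y)\le D\|x-y\|,\qquad\nu(\mathbb B(x,r))\le\mu(\mathbb B(x,Dr))^{1/2}$$

for all $x,y\in S$ and $r>0$.

**Fact 2** ([17]; see also [18]). Let $t:E\to\mathbb R$ and $g:E\to\mathbb R^d$, where $E\subset\mathbb R^d$. There is a function on $\mathbb R^d$ with $M$-Lipschitz gradient whose value and gradient on $E$ are $t$ and $g$ if and only if, for all $x,y\in E$,

$$t(y)-t(x)-\tfrac12\langle g(x)+g(y),y-x\rangle\le\tfrac M4\|x-y\|^2-\tfrac1{4M}\|g(x)-g(y)\|^2.$$

In particular, $M=5M_0$ works if $\|g(x)-g(y)\|\le M_0\|x-y\|$ and $|t(x)-t(y)-\langle g(y),x-y\rangle|\le M_0\|x-y\|^2$ on $E$.

**Lemma 2:** Suppose $\mathbb Ee^{\langle u,s\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$, and let $Y$ take at most $2^m$ values. Then $\mathbb E\|\mathbb E[s\mid Y]\|^2\le2\sigma^2m$.

*Proof.* Let $p_y=\mathbb P(Y=y)$ and $s_y=\mathbb E[s\mid Y=y]$. Jensen's inequality gives $p_ye^{\langle u,s_y\rangle}\le e^{\sigma^2\|u\|^2/2}$. Taking $u=s_y/\sigma^2$ yields $\|s_y\|^2\le2\sigma^2\ln(1/p_y)$. Average over $y$. ∎

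### C.2 Proof of the Lower Bounds in Theorems 1 and 2

Write $\Gamma=\Gamma(8\mathbf B)$ and $\gamma=\Gamma/4$. Throughout, $a_n$ and $\Phi$ are computed with the weights of the system $\mathbf B$. By (2), this $\Phi$ is at least the one computed with the weights of $8\mathbf B$.

**Step 1: A measure that is hard at every point of its support.**

Let $X\subset\Theta$ be a finite $\Gamma/2$-net. The function $\sqrt\Phi$ is 1-Lipschitz. Hence $\max_X\Phi\ge\Gamma^2/4$ for all codebooks admissible for $8\mathbf B$.

Choose continuous nondecreasing functions $\chi_n:[0,1]\to[0,1]$ that vanish on $[0,2^{-6B_n-1}]$ and equal one on $[2^{-6B_n},1]$. For a probability measure $\mu$ on $X$, put

$$m_\mu(\theta,r)=\sum_na_n\chi_n\big(\mu(\mathbb B(\theta,r))\big),\qquad\Psi(\mu,\theta)=\int_0^R\frac{2r\,dr}{1+m_\mu(\theta,r)}.$$

We claim that $\max_X\Psi(\mu,\cdot)\ge\gamma^2$ for every $\mu$.

Let $s_n(\theta)$ be the least radius at which the ball around $\theta$ has mass at least $2^{-6B_n-1}$. Scan $X$ in increasing order of $s_n$, and keep a point if its ball is disjoint from the balls already kept. At most $2^{6B_n+1}$ points are kept, and each $\theta\in X$ lies within $2s_n(\theta)$ of one of them.

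Let $\mathcal C_n$ consist of $0$ and the points kept for all indices $n'\ge n$. These codebooks are nested, and
$$|\mathcal C_n|\le1+N2^{6B_n+1}\le2^{8B_n}.$$
If $\chi_n(\mu(\mathbb B(\theta,r/2)))>0$, then $\rho_n\le r$. So (2) gives $\Phi(\theta)\le4\Psi(\mu,\theta)$ on $X$, which proves the claim.

The function $\Psi$ is continuous in $\mu$. Apply Kakutani's theorem to the map that sends $\mu$ to the set of probability measures on $\arg\max_X\Psi(\mu,\cdot)$. A fixed point $\mu$ satisfies

$$\Psi(\mu,\theta)\ge\gamma^2\quad\text{for all }\theta\in\operatorname{supp}\mu.\tag{4}$$

**Step 2: A tree of separated cells.**

Apply Fact 1 to $\operatorname{supp}\mu$. Put $r_k=R2^{-k}$, and let $K\ge1$ be minimal with $r_K\le\gamma/2$, so that $r_K>\gamma/4$.

For $1\le k\le K$, the *cells* of level $k$ are the classes of the equivalence relation $\varrho\le r_k/D$ on $S$. They are nested. We regard cells of different levels as distinct objects, and write $v_k(\theta)$ for the level-$k$ cell containing $\theta$.

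Call a cell $v$ *visible* to client $n$ if $\nu(v)>2^{-3B_n}$, and *hidden* otherwise. Let $m_k(\theta)$ be the sum of $a_n$ over the clients to which $v_k(\theta)$ is visible.

Fact 1 gives $\nu(v_k(\theta))\le\mu(\mathbb B(\theta,r_k))^{1/2}$. Hence $m_k(\theta)\le m_\mu(\theta,r)$ for all $r\ge r_k$. Splitting the integral in (4) at the radii $r_k$ gives $\gamma^2\le3V(\theta)+r_K^2$, where

$$V(\theta):=\sum_{k=1}^K\frac{r_k^2}{1+m_k(\theta)}.$$

Consequently

$$V(\theta)\ge\gamma^2/4\ge r_K^2\qquad(\theta\in S).\tag{5}$$

Put $D_1=2D^2$. We now choose orthonormal vectors $e_1,\dots,e_h$, whose span we identify with $\mathbb R^h$, and a radius $\epsilon$.

- For Theorem 1, take $h=d$ and $\epsilon=r_K/(4D_1)$.
- For Theorem 2(b), take $h=d$ and $\epsilon=\min\{r_K/(4D_1),\delta\}$.
- For Theorem 2(c), take $h=1$ and $\epsilon=\min\{r_K/(4D_1),\operatorname{diam}(\Theta)/2\}$. Let $x_0$ and $e_1$ be the midpoint and direction of a diameter of $\Theta$. Move each $x\in S$ to $(x+x_0)/2$, keeping the cells and their masses.

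We may assume $\epsilon>0$. In all three cases, level-$k$ cells have diameter at most $r_k$ and mutual distance greater than $r_k/D_1$. Also $\min\{TB_n,h\}\le ha_n$, since $a_n=1$ in the third case.

**Step 3: The hard populations.**

A *table* $Z$ assigns a vector $Z_v\in\{\pm1\}^h$ to every cell $v$. Fix a point $x_v$ in each cell. For $\theta\in S$, define the affine function

$$\ell_\theta(x)=\sum_{k=1}^K\frac{r_k}{\sqrt h}\big\langle Z_{v_k(\theta)},\,x-x_{v_k(\theta)}\big\rangle.$$

Let $x\in\mathbb B(\theta,\epsilon)$ and $y\in\mathbb B(\theta',\epsilon)$. If $\theta$ and $\theta'$ share all their cells, then $\ell_\theta=\ell_{\theta'}$. Otherwise, let $k$ be the first level at which they differ. Then $\|x-y\|\ge r_k/(2D_1)$, and therefore

$$\|\nabla\ell_\theta-\nabla\ell_{\theta'}\|\le4r_k\le8D_1\|x-y\|,$$

$$|\ell_\theta(x)-\ell_{\theta'}(x)|\le2r_k\big(4r_k+\|x-y\|\big)\le36D_1^2\|x-y\|^2.$$

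Set $M=180D_1^2$. By Fact 2 there is a function $t_Z$ with $M$-Lipschitz gradient that equals $\ell_\theta$ on $\mathbb B(\theta,\epsilon)$ for every $\theta\in S$. Since $\|\nabla\ell_\theta\|\le R$, we have $\|\nabla t_Z(0)\|\le2MR$.

Let $\varphi(y)=2\cos^2(\pi y)$ on $[-\frac12,\frac12]$, extended by zero. This density is continuously differentiable and has Fisher information $4\pi^2<40$. Draw $\beta_{v,i}$ and $\zeta_i$ independently from $\varphi$, for all cells $v$ and all $i\le h$. Given $\beta$, the entries of a random table are independent with means $\beta_{v,i}$.

For a point $\theta\in S$ to be chosen in Step 4, put $\epsilon'=4M\epsilon$ and

$$\psi=\sum_k\frac{r_k}{\sqrt h}\beta_{v_k(\theta)},\qquad W=\psi+\frac{\epsilon'\zeta}{\sqrt h}.$$

Set $\lambda=L/8$ and $\alpha=L/(16M)$. Each client draws its own table $Z^n$ and a fair coin. According to the coin, it holds

$$\tfrac\lambda2\|x\|^2+\alpha t_{Z^n}(x)\qquad\text{or}\qquad\tfrac\lambda2\|x\|^2-\langle2\lambda\theta+\alpha W,x\rangle.$$

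Both losses are $(L/16)$-strongly convex and satisfy Assumption 1. Since $\alpha\epsilon'=2\lambda\epsilon$, on $\mathbb B(\theta,\epsilon)$ we have

$$\nabla F(x)=\lambda\big(x-\theta-\epsilon\zeta/\sqrt h\big).$$

Therefore

$$\theta^*=\theta+\epsilon\zeta/\sqrt h,\qquad\nabla F(\theta)=\lambda(\theta-\theta^*),\qquad\psi=W-4M(\theta^*-\theta).\tag{6}$$

For Theorem 2(b), $\theta^*$ lies within $\delta$ of $\Theta$. For Theorem 2(c), it lies in $\Theta$ by convexity.

Reveal $\theta$, $W$ and the coins to the server. By (6), an estimate of $\theta^*$ or of $\nabla F(\theta)$ yields an estimate $\hat\psi$ of $\psi$ with proportional error. It therefore suffices to prove, for every protocol and a suitable $\theta$, that

$$\mathbb E\|\hat\psi-\psi\|^2\ge\epsilon^2/288.\tag{7}$$

The expectation includes $(\beta,\zeta)$, so some fixed population has at least this error.

**Step 4: Choosing $\theta$ so that hidden cells reveal little.**

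Fix the protocol, and let $\omega$ denote its public randomness together with the coins. Let $Y_n$ list the answers that client $n$, holding the first type of loss, would give to every possible message at every contact. Given $\omega$, this is a function of $Z^n$ with $TB_n2^{B_n}$ bits. Neither this function nor the law of $(\beta,Z^n)$ depends on $\theta$.

The scores

$$s^n_{v,i}=\frac{Z^n_{v,i}}{1+\beta_{v,i}Z^n_{v,i}}$$

are independent and centered given $\beta$, and bounded by 2. By Hoeffding's lemma, Lemma 2 applies with $\sigma^2=4$. Hence the numbers

$$J_n(v)=\mathbb E\big\|\mathbb E[s^n_v\mid Y_n,\beta,\omega]\big\|^2$$

satisfy $\sum_vJ_n(v)\le8TB_n2^{B_n}$.

Let $H(\theta)$ be the sum of $J_n(v_k(\theta))$ over all pairs $(n,k)$ for which $v_k(\theta)$ is hidden from client $n$. Then

$$\int H\,d\nu\le\sum_n2^{-3B_n}\cdot8TB_n2^{B_n}\le8\sum_nT2^{-B_n}\le8.$$

Fix $\theta\in S$ with $H(\theta)\le8$. From now on we write $v_k$, $m_k$ and $V$ without the argument $\theta$.

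**Step 5: The information in the transcript.**

Put $\eta_k=r_k/(1+m_k)$, so that
$$\sum_k\eta_kr_k=\sum_k\eta_k^2(1+m_k)=V.$$
Define the directional derivatives and the corresponding scores

$$\partial_i=\sum_k\eta_k\frac\partial{\partial\beta_{v_k,i}},\qquad U_{n,i}=\sum_k\eta_ks^n_{v_k,i}.$$

Condition on $(\beta,W,\omega)$, and pad the protocol so that each client is contacted exactly $T$ times. Let $\tau$ be the transcript and $\tau_n$ the part exchanged with client $n$.

Each possible value of $\tau$ is an event of the form $\bigcap_n\{Y_n\in\mathcal A_n(\tau_n)\}$. For a client of the second type, the constraint is vacuous. The tables thus remain independent given $\tau$, and $\mathbb E[U_n\mid\tau]$ depends only on $\tau_n$. Moreover,

$$\partial_i\log\mathbb P(\tau\mid\beta,W,\omega)=\sum_n\mathbb E[U_{n,i}\mid\tau].$$

The summands are orthogonal, because for $n\ne n'$ their product has mean $\mathbb E[U_{n,i}U_{n',i}]=0$.

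Split $U_n=U_n^{\rm vis}+U_n^{\rm hid}$ according to whether $v_k$ is visible to client $n$.

*Visible cells.* The vector $U_n^{\rm vis}$ satisfies the hypothesis of Lemma 2 with $\sigma_n^2=4\sum_{k\text{ visible}}\eta_k^2$. The variable $\tau_n$ has $2TB_n$ bits, and also $\mathbb E\|U_n^{\rm vis}\|^2\le h\sigma_n^2$. Hence

$$\sum_n\mathbb E\|\mathbb E[U_n^{\rm vis}\mid\tau]\|^2\le\sum_n\sigma_n^2\min\{4TB_n,h\}\le16h\sum_k\eta_k^2m_k.$$

*Hidden cells.* The transcript depends on $Z^n$ only through $Y_n$. Averaging also over $(\beta,W,\omega)$, we get

$$\sum_n\mathbb E\|\mathbb E[U_n^{\rm hid}\mid\tau]\|^2\overset{(a)}\le\sum_n\mathbb E\|\mathbb E[U_n^{\rm hid}\mid Y_n]\|^2\overset{(b)}\le\|\eta\|^2H(\theta)\le8\|\eta\|^2,$$

where (a) is Jensen's inequality and (b) is the Cauchy–Schwarz inequality over $k$.

Combining the two parts gives

$$\sum_i\mathbb E\big(\partial_i\log\mathbb P(\tau\mid\beta,W,\omega)\big)^2\le32h\sum_k\eta_k^2m_k+16\|\eta\|^2.\tag{8}$$

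**Step 6: The van Trees inequality.**

Given $\omega$, let $p$ be the joint density of $(\beta,W,\tau)$. It is the product of the prior density of $\beta$, the density of $W$ given $\beta$, and the probability of $\tau$.

Since $\partial_i\psi=(V/\sqrt h)e_i$, the first two factors contribute information at most $40h\|\eta\|^2$ and $40hV^2/\epsilon'^2$, summed over $i$. With (8) and $(x+y+z)^2\le3(x^2+y^2+z^2)$, we obtain

$$I:=\sum_i\mathbb E(\partial_i\log p)^2\le h\big(168V+120V^2/\epsilon'^2\big).$$

Projecting $\hat\psi$ onto the ball of radius $R$ in $\mathbb R^h$ does not increase its error, so we may assume it is bounded. The density $p$ is continuously differentiable in $\beta$ and vanishes on the boundary of the cube. Integration by parts and the Cauchy–Schwarz inequality give

$$\sqrt h\,V=\sum_i\mathbb E\big[(\hat\psi_i-\psi_i)\,\partial_i\log p\big]\le\big(I\,\mathbb E\|\hat\psi-\psi\|^2\big)^{1/2}.$$

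Thus
$$\mathbb E\|\hat\psi-\psi\|^2\ge\big(168/V+120/\epsilon'^2\big)^{-1}.$$
By (5) we have $V\ge\epsilon^2$, and $\epsilon'\ge\epsilon$, so (7) follows. Since $r_K>\Gamma/16$, the three choices of $\epsilon$ in Step 2 give the three lower bounds. ∎

## D Proof of Theorem 4

**Lemma 3:** Let $|\mathcal C|\le2^B$ and $j\ge8B$. On any $j$ coordinates, some vector with entries $\pm t$, and zeros elsewhere, has squared distance at least $t^2j/4$ from $\mathcal C$.

*Proof.* Choose the signs uniformly at random. They disagree with the signs of a fixed codeword in fewer than $j/4$ places with probability at most $e^{-j/8}$, by Hoeffding's inequality. Since $2^Be^{-j/8}<1$, some choice avoids this for every codeword. Each disagreement contributes at least $t^2$. ∎

**Lower bound.** Let client $n$ not be full, and put $j=128B_n$. Select $\lfloor jd_lS_l/A\rfloor\le d_l$ coordinates in layer $l$. Their total number is between $j/2$ and $j$. With $t=\min\{A/j,R/\sqrt j\}$, every vector with entries $\pm t$ on these coordinates lies in $\Theta$.

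For codebooks admissible for $8\mathbf B$, Lemma 3 gives a $\theta\in\Theta$ with

$$\rho_n^2\ge t^2j/8\ge c\min\{R^2,A^2/B_n\}.$$

All later errors are at least $\rho_n$. In the system $8\mathbf B$, the indices $n,\dots,N+1$ have total weight at least $1/(8(1+Q_{n-1}))$. This gives the term $n$ of $E^*$. The term $N+1$ follows directly from $\rho_{N+1}=R$.

The middle inequality of the theorem follows from (2).

**Upper bound.** Round the retained entries toward zero to multiples of $R/\sqrt{d(N+1)}$. A position and a value then take at most $b$ bits. The rounded vectors with at most $k_n$ nonzero entries form admissible codebooks. It suffices to bound $\sum_nw_n\rho_n^2$ for the FedLASE submodels. Their errors are nondecreasing and at most $R$, so Lemma 1 also applies to them directly.

Rounding contributes at most $R^2/(N+1)\le E^*$.

The non-full clients with $B_n\le A^2/R^2$, together with the index $N+1$, form a final segment. If it starts at $n_0$, it contributes at most $R^2/(1+Q_{n_0-1})\le E^*$.

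Each remaining non-full client $n$ satisfies

$$\sum_{j\ge n}w_j=\frac1{1+Q_{n-1}}\le\frac{E^*B_n}{A^2}\le\frac{2bE^*k_n}{A^2}.\tag{9}$$

Let $A_l=\|\theta_l\|_1$, and ignore layers with $A_l=0$. FedLASE keeps the $\lfloor k_n\pi_l\rfloor$ largest entries of layer $l$, or the whole layer if it is smaller. Here

$$\pi_l=\frac{d_l\ln(1+A_l/d_l)}{\sum_jd_j\ln(1+A_j/d_j)}\ge\frac{A_l\ln2}{A},$$

because $x\ln2\le\ln(1+x)\le x$ on $[0,1]$.

Client $n$ drops the $i$th largest entry $\theta_{l,(i)}$ only if $k_n<i/\pi_l$. By (9), the remaining clients that drop it have total weight at most $2bE^*i/(\pi_lA^2)$. Since $i|\theta_{l,(i)}|\le A_l$, their total contribution is at most

$$\frac{2bE^*}{A^2}\sum_l\frac1{\pi_l}\sum_ii\,\theta_{l,(i)}^2\le\frac{2bE^*}{A^2}\sum_l\frac{A_l^2}{\pi_l}\le3bE^*.$$

Hence $\Gamma^2(\mathbf B)\le(3b+2)E^*$. ∎

## E Limitations

We assume that capacity is independent of the data. If poor clients come from a different population, rich clients cannot correct their bias in this way.

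The lower bounds are worst-case over smooth losses, and the hard losses have very long descriptions. A particular architecture may allow better protocols. The constants are large, and the upper and lower bounds use capacities that differ by a constant factor. For nonconvex training we prove only an upper bound.

Finally, FedISLA uses derivatives with respect to pruned weights, evaluated at the submodels. We have not tested it experimentally.
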